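# LQR Control with Known Disturbances at Adversarial Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller may know which disturbances are coming without knowing when. Suppose that $k$ known disturbances must occur in a known order within a horizon $T$, and that an adversary chooses their times. We ask how much cost the controller can be sure to save over the standard Linear Quadratic Regulator (LQR). We use the Riccati terminal cost and first impose a minimum-phase condition, which holds for all disturbances entering through the input channel. For $k\le T/2$, the answer is $\sigma_k^2/T$ up to a relative error $O((k/T)^{1/3})$, where $\sigma_k$ solves a scalar recursion. An explicit policy and an explicit timing model give the two bounds. For magnitudes bounded above and away from zero, the saving therefore vanishes when $k\ll\sqrt T$ and diverges when $k\gg\sqrt T$. We then drop the minimum-phase condition and determine the limit of $T$ times the guaranteed saving for every fixed list of disturbances. This limit can differ from $\sigma_k^2$ only if a disturbance transfer function has a real zero in $[0,1)$.

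## I. Introduction

Much of the recent work on prediction in linear quadratic control assumes that each forecast comes with a date. Yu et al. [2] and Liu et al. [3] study exact preview of the next few disturbances. Inaccurate forecasts are treated in [4], [5], with guarantees that depend on the forecast error at each time step. Lin et al. [6] measure the value of a forecast under a known joint distribution. For sparse disturbances, a forecast with the right values and the wrong dates can have a larger error than no forecast at all. We study forecasts with no dates other than a deadline.

This kind of information was considered by Pfrommer and Sojoudi [1]. Their disturbance-aware policy knows the values and order of the disturbances and is also given a probabilistic model of their times. Under stability and decay assumptions, they show that its actions approach those of the blind LQR policy when the number of disturbances is sublinear in the horizon. This leaves open whether the policy's advantage comes from the values or from the timing model. We ask how much of it survives when the model is removed and the times are adversarial.

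Robust comparisons between policies form a related line of research. Regret-optimal control competes with a clairvoyant policy [7], and distributionally robust regret control can be posed against a policy that knows the disturbance law [8]. Both bound the loss to a better-informed benchmark. We instead maximize the worst-case improvement over a less-informed one, a criterion used for Markov decision processes in [9].

The timing side of our problem has older relatives. Borwein et al. [10] choose the date of one event to maximize surprise. For disturbances of equal size, our scalar recursion is the one that arises in sequential selection from uniform samples, going back to Moser [11] and Gilbert and Mosteller [12]. Those problems have no dynamics. Here an action affects every later state, and an adversary may place disturbances close together so that their predictable effects cancel. To our knowledge, the guaranteed saving in this setting has not been determined before. Section II-A summarizes our results.

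### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[a..b]$ for an integer interval. For sequences, $\langle f,g\rangle=\sum_t f_t^\top g_t$ and $\|f\|_2^2=\langle f,f\rangle$. A matrix sequence $(\Theta_s)_{s\ge0}$ is identified with $\Theta(z)=\sum_s\Theta_sz^s$. Expectation conditional on the disturbances before time $t$ is denoted by $\mathbb E_t$. The constant $C$ may change between lines and never depends on $T$.

## II. Problem Statement

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad J=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q,Q_T\succeq0$ and $R\succ0$.

A *list* consists of nonzero vectors $w_k,\dots,w_1$, indexed in reverse chronological order. A *schedule* is a set $D=\{t_k<\dots<t_1\}\subseteq[0..T-1]$. It determines $d_{t_j}=w_j$, with $d_t=0$ elsewhere. In particular, all $k$ disturbances occur within the horizon. The *level* $N_t=\#\{j:t_j\ge t\}$ counts those still to come. The controller observes the state, so at time $t$ it knows $d_0,\dots,d_{t-1}$ and $N_t$.

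**Assumption 1.** The pair $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, and $Q_T$ is the stabilizing solution $P\succ0$ of the algebraic Riccati equation.

This terminal cost, also used in [5], is the cost of continuing optimally after time $T$. Corollary 1 treats other terminal costs. Put
$$H=R+B^\top PB,\qquad K=H^{-1}B^\top PA,\qquad F=A-BK.$$
Fix $\theta<1$ larger than the spectral radius of $F$, and let $\chi(z)=\det(I-zF)$. Three policies appear in our analysis.

1. The **blind policy** plays $u_t=-Kx_t$. The *saving* $S^\pi(D)$ of a policy $\pi$ is the blind cost minus the cost of $\pi$, for the same schedule and initial state.
2. The **disturbance-aware policy** knows the list and a *timing model* $\mu$, meaning a probability law on schedules. It maximizes the expected saving, and we denote the maximum by $\Gamma_T^\mu$. When $\mu$ is specified by the probability $p_t^j$ of a disturbance at time $t$ and level $j$, this is the policy of [1].
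3. A **timing-robust policy** knows the list and $T$, and is judged on its worst schedule. The *guaranteed saving* is
$$\Gamma_T=\sup_{\pi\text{ causal}}\ \min_D\ S^\pi(D).$$

Our answers involve the transfer function
$$G(z)=H^{-1/2}B^\top(I-zF^\top)^{-1}P,\qquad G_s=H^{-1/2}B^\top(F^\top)^sP,$$
and the recursion
$$a_j=\|G(1)w_j\|,\qquad \sigma_0=0,\qquad \sigma_j=a_j+\sqrt{a_j^2+\sigma_{j-1}^2}.\tag{1}$$
Note that $\|G_s\|\le C\theta^s$, that $\sigma_j^2-\sigma_{j-1}^2=2a_j\sigma_j$, and that $\sum_ja_j\le\sigma_k\le2\sum_ja_j$.

### A. Contributions

Section III shows that $\Gamma_T=(1+o(1))\sigma_k^2/T$ under Assumption 1 and a minimum-phase condition, uniformly over lists with $k=o(T)$. The policy we construct beats the blind policy on every schedule, even if the disturbances sum to zero. For magnitudes bounded above and away from zero, the saving has order $k^2/T$. Thus, in the range $\sqrt T\ll k\ll T$, where [1] gives convergence of actions, the cost advantage diverges under every timing model. When $G(1)$ is injective on the subspace of allowed disturbances, we also show that the minimum-phase condition is necessary for the uniform formula.

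Section IV determines $\lim T\Gamma_T$ for every fixed list under Assumption 1 alone. The adversary's additional resource is a random burst of disturbances that no causal action can exploit. Such bursts require a real zero of some $G(z)w_j$ in $[0,1)$. If $\operatorname{rank}B\ge2$, the limit is therefore $\sigma_k^2$ for almost every list.

## III. The Timing-robust Policy

We first express the saving as a quadratic function of the deviation from the blind policy. We then state the main theorem and derive it from a lower and an upper bound.

### A. Structure of the saving

Every causal policy can be written as
$$u_t=-Kx_t-H^{-1/2}v_t,$$
where $v_t$ depends on $d_0,\dots,d_{t-1}$. Set $v_t=0$ outside $[0..T-1]$, and define
$$y_t=\sum_{s\ge0}G_sd_{t+s},\qquad t\in\mathbb Z.$$
The following completion of squares is known in substance [2], [5], [6].

**Lemma 1.** *Under Assumption 1, $S^\pi(D)=2\langle v,y\rangle-\|v\|_2^2$. Consequently, every timing model satisfies*
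$$\Gamma_T\le\Gamma_T^\mu=\mathbb E\sum_{t=0}^{T-1}\|\mathbb E_ty_t\|^2.\tag{2}$$

*Proof.* By the Riccati equation, the stage cost equals
$$x_t^\top Px_t-(x_{t+1}-d_t)^\top P(x_{t+1}-d_t)+\|v_t\|^2.$$
Summing gives
$$J=x_0^\top Px_0+\|v\|_2^2+\sum_t\big(2x_{t+1}^\top Pd_t-d_t^\top Pd_t\big).$$
The blind state at time $t+1$ is $x_{t+1}+\sum_{s\ge0}F^sBH^{-1/2}v_{t-s}$. Subtracting the two costs proves the identity. Its expectation is maximized by $v_t=\mathbb E_ty_t$, and a minimum over schedules is at most an average. ∎

The saving is independent of $x_0$. It is also concave in $v$, so randomizing the policy does not help.

A *ramp* is a sequence supported on a finite interval, where it equals a fixed unit vector times a nonnegative nondecreasing scalar. The last value of that scalar is its *peak*.

**Lemma 2.** *Let $f$ be a finite sum of ramps on disjoint intervals, with peaks $\hat f_j$. Let $\kappa(\Theta)=\sum_s s\|\Theta_s\|<\infty$. For either choice of sign,*
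$$\Big\|\sum_{s\ge0}\Theta_sf_{\cdot\pm s}\Big\|_2\le\|\Theta(1)f\|_2+2\kappa(\Theta)\Big(\sum_j\hat f_j^2\Big)^{1/2}.$$

*Proof.* A ramp rises monotonically to its peak and then drops to zero, so its squared increments sum to at most $2\hat f_j^2$. Each increment of $f$ involves at most two ramps. Hence $\|f_{\cdot+1}-f\|_2^2\le4\sum_j\hat f_j^2$. The claim follows from $\|f_{\cdot\pm s}-f\|_2\le s\|f_{\cdot+1}-f\|_2$. ∎

### B. The guaranteed saving

**Assumption 2** (minimum phase). The list lies in a subspace $\mathcal W$ with orthonormal basis matrix $U$, and $G(z)U$ has full column rank for all complex $z$ with $|z|\le1$.

**Remark 1.** Assumption 2 holds whenever $\mathcal W\subseteq\operatorname{range}B$. To see this, let $\xi=Bu\ne0$ be complex, let $|z|\le1$, and put $x=(I-\bar zF)^{-1}\xi$. Since $F^\top PF\preceq P$, we have $(x-\xi)^*P(x-\xi)\le x^*Px$. Therefore
$$2\operatorname{Re}\,u^*H^{1/2}G(z)\xi=2\operatorname{Re}\,x^*P\xi\ge\xi^*P\xi>0.$$
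Section V gives an example with disturbances outside $\operatorname{range}B$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $A,B,Q,R$ and $\mathcal W$, such that every list with $1\le k\le T/2$ satisfies*
$$\left|\frac{T\,\Gamma_T}{\sigma_k^2}-1\right|\le C\left(\frac kT\right)^{1/3}\qquad\text{and}\qquad\Gamma_T\ge\frac{\sigma_k^2}{CT}.$$

*Proof.* Apply Theorem 2 below with $L=k^{1/3}T^{2/3}$. Both $L/T$ and $\sqrt{k/L}$ equal $(k/T)^{1/3}$, which gives the two lower bounds. The upper bound follows from (2) and Theorem 3, since $\sqrt{(k+2\log(T+1))/T}\le C(k/T)^{1/3}$. ∎

The constant is independent of the magnitudes, signs and order of the disturbances.

### C. Timing-robust policy saving bound

The policy leans against the next disturbance, more strongly as the deadline approaches. A filter removes the effect of its transients on the gain from later disturbances.

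Under Assumption 2, there is a real rational matrix $V(z)$ without poles in the closed unit disc such that $V(z)G(z)U=I$. Indeed, the greatest common divisor $q$ of the maximal minors of the polynomial matrix $\chi GU$ has no zero in that disc. Writing $q$ as a polynomial combination of the minors and using their adjugates gives a polynomial matrix $V_0$ with $V_0\chi GU=qI$. Take $V=\chi V_0/q$.

Define the filter
$$\Psi(z)=I+V(z)^\top U^\top\big(G(1)-G(z)\big)^\top.$$
Its coefficients decay exponentially, and
$$\Psi(1)=I,\qquad U^\top G(z)^\top\Psi(z)=U^\top G(1)^\top.\tag{3}$$
For a real parameter $L\ge k$, put $\tau_t=T+L-t$ and $\varepsilon=(1+3\kappa(\Psi))^2\sqrt{k/L}$. The policy is
$$\bar v_t=\frac{\sigma_j}{\tau_t}\,\frac{G(1)w_j}{a_j}\quad\text{when }N_t=j\ge1,\qquad v_t=\frac1{1+\varepsilon}\sum_{s\ge0}\Psi_s\bar v_{t-s},\tag{4}$$
where $\bar v_t=0$ if $t<0$ or $N_t=0$.

**Theorem 2.** *Under Assumptions 1 and 2, for $1\le k\le T$ and every schedule, the policy (4) saves at least*
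$$\frac{\sigma_k^2}{(1+\varepsilon)^2(T+L)}.$$

*Proof.* Let
$$X=\sum_{j=1}^k\frac{2a_j\sigma_j}{\tau_{t_j}}=\sum_{j=1}^k\frac{\sigma_j^2-\sigma_{j-1}^2}{\tau_{t_j}}.$$
Since $d_t\in\mathcal W$, identity (3) gives
$$2\langle v,y\rangle=2\sum_td_t^\top\sum_{s\ge0}G_s^\top v_{t-s}=\frac2{1+\varepsilon}\sum_td_t^\top G(1)^\top\bar v_t=\frac X{1+\varepsilon}.$$

It remains to bound $\|v\|_2^2$. Because $\tau_{t_j}\ge L+1$,
$$\sum_{t=0}^{t_j}\frac1{\tau_t^2}\le\frac1{\tau_{t_j}-1}-\frac1{\tau_0}\le\frac{1+1/L}{\tau_{t_j}}-\frac1{\tau_0}.$$
Also, $N_t\ge j$ exactly when $t\le t_j$. Therefore
$$\|\bar v\|_2^2=\sum_j(\sigma_j^2-\sigma_{j-1}^2)\sum_{t=0}^{t_j}\frac1{\tau_t^2}\le\Big(1+\frac1L\Big)X-\frac{\sigma_k^2}{\tau_0}\le2X.$$

The sequence $\bar v$ consists of $k$ ramps with peaks $\sigma_j/\tau_{t_j}$. For $i\le j$ we have $\tau_{t_i}\le\tau_{t_j}$, so $\sigma_j^2/\tau_{t_j}\le X$. The squared peaks thus sum to at most $kX/L$. Lemma 2 with $\kappa=\kappa(\Psi)$ yields
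$$(1+\varepsilon)^2\|v\|_2^2\le\|\bar v\|_2^2+4\sqrt2\,\kappa\sqrt{\frac kL}\,X+4\kappa^2\frac kLX\le(1+\varepsilon)X-\frac{\sigma_k^2}{\tau_0}.$$
On substituting into Lemma 1, the terms containing $X$ cancel and the stated bound remains. ∎

### D. Disturbance-aware policy saving bound

At time $t$ and level $j$, there are $\ell=T-t-j$ empty steps left. The uniform timing model of [1] has $p_t^j=j/(j+\ell)$. We use instead the model $\mu^*$ given by
$$p_t^j=\frac{\beta_j}{\beta_j+\ell},\qquad\beta_j=\frac{\sigma_j}{a_j}.\tag{5}$$
When the $a_j$ are equal, $\beta_1=2$ and $\beta_2=1+\sqrt5$. The next lemma analyzes this model in a more general form that Section IV also needs.

**Lemma 3.** *For $j\in[1..k]$, let $a_j>0$ be arbitrary and let $M_j$ be a random element of $[0..j-1]$. Define*
$$\sigma_0=0,\qquad\sigma_j=a_j+\sqrt{a_j^2+\mathbb E\sigma_{M_j}^2},\qquad\beta_j=\sigma_j/a_j.$$
*Consider the Markov chain that jumps from $(j,\ell)$ to $(M_j,\ell)$ with probability $p=\beta_j/(\beta_j+\ell)$, and otherwise moves to $(j,\ell-1)$. It stops at level $0$. From any initial state $(i,\ell_0)$,*
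$$\mathbb E\sum_{\text{steps}}a_j^2p^2\le\frac{\sigma_i^2}{\ell_0+1},\qquad\mathbb E\sum_{\text{jumps}}a_j^2p^2\le\frac{\big(k+2\log(\ell_0+2)\big)\sigma_i^2}{(\ell_0+1)^2}.$$

*Proof.* The recursion gives $\beta_j\ge2$ and $\mathbb E\sigma_{M_j}^2=\sigma_j^2(\beta_j-2)/\beta_j$. Define
$$\Phi=\frac{\sigma_j^2}{\ell+1},\qquad Y=\frac{\sigma_j^2}{(\ell+1)(\ell+2)}.$$
Their expected values after one step are at most, respectively,
$$\frac{\sigma_j^2}{\beta_j+\ell}\Big(\frac{\beta_j-2}{\ell+1}+1\Big)=\Phi-\frac{\Phi}{\beta_j+\ell},$$
$$\frac{\sigma_j^2}{\beta_j+\ell}\Big(\frac{\beta_j-2}{(\ell+1)(\ell+2)}+\frac1{\ell+1}\Big)=Y.$$
Since $\Phi/(\beta_j+\ell)\ge\sigma_j^2/(\beta_j+\ell)^2=a_j^2p^2$, the first claim follows by telescoping.

For the second claim, $a_j^2p^2\le Y$, so it suffices to sum the values of $Y$ just before the jumps. The process $Y$ is a nonnegative supermartingale that starts at some $Y_0$ and ends at zero. The required sum equals $Y_0$, plus the values just after the jumps, plus the increases on the other steps.

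By optional stopping, the values just after the jumps contribute at most $(k-1)Y_0$ in expectation, since a $k$th jump must reach level $0$. A step from $\ell$ to $\ell-1$ increases $Y$ by $2/(\ell+2)$ times its new value. By optional stopping again, these steps contribute at most $Y_0\sum_{\ell=1}^{\ell_0}2/(\ell+2)\le2Y_0\log(\ell_0+2)$. ∎

**Theorem 3.** *Under Assumptions 1 and 2, for $1\le k\le T$,*
$$\Gamma_T^{\mu^*}\le\frac{\sigma_k^2}{T-k+1}\left(1+C\sqrt{\frac{k+2\log(T+1)}{T-k+1}}\right)^2,$$
*where $C$ depends only on $A,B,Q,R$ and $\mathcal W$.*

*Proof.* The model (5) is the chain of Lemma 3 with $M_j=j-1$, started at $(k,T-k)$. It places all the disturbances within the horizon.

Let $f_t=\mathbb E_td_t$. At level $j$ this equals $p_t^jw_j$, so $f$ consists of $k$ ramps whose peaks occur at the jumps. Assumption 2 gives $\|w_j\|\le Ca_j$. The tower property gives $\mathbb E_ty_t=\mathbb E_t\sum_sG_sf_{t+s}$. Applying Jensen's inequality to (2), and then Lemma 2 and Minkowski's inequality, we obtain
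$$\sqrt{\Gamma_T^{\mu^*}}\le\Big(\mathbb E\sum_{\text{steps}}a_j^2p^2\Big)^{1/2}+C\Big(\mathbb E\sum_{\text{jumps}}a_j^2p^2\Big)^{1/2}.$$
Lemma 3 completes the proof. ∎

### E. Role of the assumptions

The next result shows that Assumption 2 cannot be removed from Theorem 1. Its proof excites a zero direction, as in a zero-dynamics attack [13].

**Theorem 4.** *Under Assumption 1, suppose that $G(1)U$ has full column rank but $G(z_0)U$ does not, for some $|z_0|\le1$. Then there are uniformly bounded lists in $\mathcal W$ with $k=o(T)$ and $T\Gamma_T/\sigma_k^2\to0$.*

*Proof.* Choose a nonzero $\xi$ in the complexification of $\mathcal W$ with $G(z_0)\xi=0$, taking $\xi$ real if $z_0$ is real. If $z_0=0$, place the single disturbance $\xi$ at time $0$. Then $y_t=0$ for $t\ge0$, so $\Gamma_T=0$.

Otherwise, set $d_t=\operatorname{Re}(z_0^t\xi)$ for $0\le t<k=\lfloor T^{2/3}\rfloor$, and take these vectors as the list. For nonreal $z_0$, they are nonzero after a suitable change of the phase of $\xi$. On this schedule,
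$$y_t=-\operatorname{Re}\sum_{s\ge k-t}z_0^{t+s}G_s\xi\qquad(0\le t<k).$$
Thus (2) gives $\Gamma_T\le C|z_0|^{2k}$. If $|z_0|<1$, it suffices to note that $\sigma_k\ge\|G(1)d_0\|>0$. If $|z_0|=1$, then $\|d_t\|+\|d_{t+1}\|$ is bounded away from zero for $t<k-1$. Hence $\sigma_k\ge k/C$, and $T/k^2\to0$. ∎

The terminal cost, on the other hand, does not matter for long lists of comparable disturbances.

**Corollary 1.** *Keep Assumptions 1 and 2, except that $Q_T\succeq0$ is arbitrary and the blind policy uses the finite-horizon LQR gains. Suppose that $k\to\infty$, $k=o(T)$, and all $\|w_j\|$ lie in a fixed compact subset of $(0,\infty)$. Then*
$$\Gamma_T=\frac{1+o(1)}T\Big(\sum_{j=1}^k\|G(1)w_j\|\Big)^2.$$

*Proof.* For $j\ge2$, recursion (1) gives $0\le\sigma_j-\sigma_{j-1}-a_j\le a_j^2/(2\sigma_{j-1})=O(1/j)$. Hence $\sigma_k=\sum_ja_j+O(\log k)$, which has order $k$.

The Riccati iterates converge exponentially from every $Q_T\succeq0$ [14]. After enlarging $\theta<1$, we therefore have $\|P_t-P\|\le C\theta^{T-t}$. The same holds for $H_t=R+B^\top P_{t+1}B$ and $F_t=A-BK_t$. The proof of Lemma 1 applies with $u_t=-K_tx_t-H_t^{-1/2}v_t$ and with $y_t$ replaced by
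$$\tilde y_t=\sum_{s=0}^{T-1-t}H_t^{-1/2}B^\top F_{t+1}^\top\cdots F_{t+s}^\top P_{t+s+1}d_{t+s}.$$
In an operator norm for which $F^\top$ has norm at most $\theta$, the product $F_{t+1}^\top\cdots F_{t+s}^\top$ differs from $(F^\top)^s$ by at most
$$\prod_{i=1}^s(\theta+C\theta^{T-t-i})-\theta^s\le C'\theta^{T-t}.$$
It follows that $\|\tilde y_t-y_t\|\le C(T-t)\theta^{T-t}$.

For the lower bound, use (4) with $L=\delta T$. Then $\max_t\|v_t\|\le C\sigma_k/(\delta T)$, so replacing $y$ by $\tilde y$ changes the saving by $o(\sigma_k^2/T)$. Let $T\to\infty$ and then $\delta\to0$.

For the upper bound, use (5) with horizon $T-\lceil\sqrt T\rceil$. Both $y$ and $\tilde y$ vanish from that time on. Their $\ell_2$ distance over $t\ge0$ is therefore $O(T^2\theta^{\sqrt T})$, and Theorem 3 gives the claim. ∎

## IV. Arbitrary Disturbance Values

We now drop Assumption 2, fix the list, and let $T\to\infty$. Constants in this section may depend on the list.

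A *cascade from level $i$* is a set $\omega\subset\{0,1,\dots\}$ with $|\omega|\le i$. Its elements carry $w_i,w_{i-1},\dots$ in increasing order of time, and it ends at level $M=i-|\omega|$. These cascades form a countable set $\Omega_i$ that is compact in the product topology of $\{0,1\}^{\mathbb N}$. Each $y_t$ is continuous on $\Omega_i$.

A law $\nu$ on $\Omega_i$ is *silent* if $\mathbb E_ty_t=0$ for all $t\ge0$. The set $\mathcal S_i$ of silent laws is defined by linear constraints, so it is convex. It contains the point mass on the empty cascade.

Write $g_j=G(1)(w_1+\dots+w_j)$, with $g_0=0$. Every cascade satisfies $\sum_{t\in\mathbb Z}y_t=g_i-g_M$. Hence
$$\sum_{t<0}\mathbb E_\nu y_t=g_i-\mathbb E_\nu g_M\qquad(\nu\in\mathcal S_i).\tag{6}$$
Define $\rho_0=0$ and
$$\rho_j=\inf_{\nu\in\mathcal S_{j-1}}\Big\{\alpha_j(\nu)+\sqrt{\alpha_j(\nu)^2+\mathbb E_\nu\rho_M^2}\Big\},\qquad\alpha_j(\nu)=\|g_j-\mathbb E_\nu g_M\|.\tag{7}$$
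This modifies (1) by letting the adversary attach a silent cascade to each disturbance.

**Theorem 5.** *Under Assumption 1, every fixed list satisfies*
$$\lim_{T\to\infty}T\,\Gamma_T=c:=\inf_{\nu\in\mathcal S_k}\mathbb E_\nu\rho_M^2.\tag{8}$$

The two inequalities are Lemmas 4 and 5 below. We use the following form of the Kneser–Fan minimax theorem [15]. If $\mathcal X$ is compact and convex, $\mathcal Y$ is convex, and a real function $f$ is affine in each variable and lower semicontinuous on $\mathcal X$, then $\sup_{\mathcal Y}\min_{\mathcal X}f=\min_{\mathcal X}\sup_{\mathcal Y}f$.

### A. Lower bound

**Lemma 4.** *Under the conditions of Theorem 5, $\liminf T\Gamma_T\ge c$.*

*Proof.* We choose a slowly varying input for each level and add a short correction after each disturbance.

*Choosing the slow inputs.* By (7), every $\nu\in\mathcal S_{j-1}$ satisfies $\rho_j^2\le2\rho_j\alpha_j(\nu)+\mathbb E_\nu\rho_M^2$. The minimax theorem on the ball of radius $\rho_j$ therefore gives a vector $b_j$ with $\|b_j\|\le\rho_j$ and
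$$2b_j^\top(g_j-\mathbb E_\nu g_M)+\mathbb E_\nu\rho_M^2\ge\rho_j^2\qquad\text{for all }\nu\in\mathcal S_{j-1}.\tag{9}$$
Set $b_0=0$. Add a fictitious disturbance $w_{k+1}=0$, with $b_{k+1}=0$ and $\rho_{k+1}^2=c$. Then (9) also holds for $j=k+1$.

*Segments and their rewards.* A *segment from level $j$ to level $i<j$* assigns integer times $t_j<\dots<t_{i+1}$ to $w_j,\dots,w_{i+1}$. Its level at time $t$ is $N_t=i+\#\{l:t_l\ge t\}$. The cascade following $w_l$ is $\omega^l=\{t_{l'}-t_l-1:i<l'<l\}$.

A *correction* $h^l$ is a family of vectors $h^l_s(\omega)\in\mathbb R^m$, for $s\ge0$ and $\omega\in\Omega_{l-1}$. We require that $h_s^l$ depend only on $\omega\cap[0,s)$ and vanish identically for all but finitely many $s$. Given corrections, define the bounded causal input
$$\hat v_t=b_{N_t}+\sum_{l:\,t_l<t}h^l_{t-t_l-1}(\omega^l).$$
The *reward* and *surplus* of the segment are
$$\phi=2\sum_{t\in\mathbb Z}\hat v_t^\top y_t=2\sum_l\sum_{s\ge0}\hat v_{t_l-s}^\top G_sw_l,\qquad\psi=\phi+\rho_i^2-\rho_j^2.\tag{10}$$
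Both are invariant under time shifts.

Consider a sequence of segments from $j$ to $i$ in which each gap between successive times is either constant or divergent. Cutting at the divergent gaps produces fixed segments, which we call *clusters*. For fixed $l$ and $s$, the vector $\hat v_{t_l-s}$ eventually equals its value in the isolated cluster containing $w_l$. By dominated convergence in (10), the reward tends to the sum of the cluster rewards. The same follows for the surplus.

*Choosing the corrections.* Fix $\varepsilon>0$. We choose $h^1,\dots,h^{k+1}$ inductively so that every segment starting at level $j$ has surplus at least $-2^j\varepsilon$. This surplus involves only $h^1,\dots,h^j$.

Suppose that $h^1,\dots,h^{j-1}$ have been chosen. Normalize $t_j=-1$, and let $\psi(\omega)$ be the surplus when $\omega^j=\omega$ and $h^j=0$. This function is bounded. Under a silent law, the terms of the reward with $t\ge0$ have mean zero, while $\hat v_t=b_j$ for $t<0$. Thus (6) and (9) give $\mathbb E_\nu\psi\ge0$ for every $\nu\in\mathcal S_{j-1}$.

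Let $\underline\psi$ be the lower semicontinuous envelope of $\psi$. Every sequence converging to $\omega$ has a subsequence that splits into clusters as above. The first cluster is the segment determined by $\omega$. The others start at distinct levels in $[1..j-1]$. The induction hypothesis therefore gives
$$\psi-(2^j-2)\varepsilon\le\underline\psi\le\psi.$$

Setting $h^j=h$ adds the continuous function $\Lambda_h=2\sum_{s\ge0}h_s^\top y_s$ to the surplus. The supremum of $\mathbb E_\nu\Lambda_h$ over corrections is zero if $\nu$ is silent and infinite otherwise. The laws on $\Omega_{j-1}$ form a weakly compact convex set, so the minimax theorem yields
$$\sup_h\min_\omega\big(\underline\psi+\Lambda_h\big)(\omega)=\min_{\nu\in\mathcal S_{j-1}}\mathbb E_\nu\underline\psi\ge-(2^j-2)\varepsilon.$$
Some correction therefore achieves surplus at least $-2^j\varepsilon$ everywhere, which completes the induction.

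*Evaluating the policy.* Fix $\delta>0$. Regard a schedule as a segment from $k+1$ to $0$ with $t_{k+1}=-1$, and play
$$v_t=\hat v_t/\tau_t,\qquad\tau_t=(1+\delta)T-t.$$
Take a worst schedule for each $T$. Any subsequence has a further subsequence that splits into fixed clusters, starting at levels $k+1=j_0>\dots>j_r$, such that $T/\tau_t$ has a limit $\gamma_i$ on cluster $i$. Here $(1+\delta)^{-1}=\gamma_0\le\dots\le\gamma_r\le1/\delta$. Put $j_{r+1}=0$.

Dominated convergence, as in (10), gives
$$\lim2T\langle v,y\rangle\ge\sum_{i=0}^r\gamma_i\big(\rho_{j_i}^2-\rho_{j_{i+1}}^2\big)-2^{k+2}\varepsilon/\delta.$$
Apart from boundedly many steps, $\hat v_t=b_{j_i}$ between clusters $i-1$ and $i$, and $\hat v_t=0$ after the last cluster. Therefore
$$\lim T\|v\|_2^2\le\sum_{i=1}^r\rho_{j_i}^2(\gamma_i-\gamma_{i-1}).$$
Subtracting and using Lemma 1 gives $\liminf T\Gamma_T\ge c/(1+\delta)-2^{k+2}\varepsilon/\delta$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

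### B. Upper bound

**Lemma 5.** *Under the conditions of Theorem 5, $\limsup T\Gamma_T\le c$.*

*Proof.* Fix $\varepsilon>0$. For $j\le k$, choose $\nu_j\in\mathcal S_{j-1}$ within $\varepsilon$ of the infimum in (7). Choose $\nu_{k+1}\in\mathcal S_k$ within $\varepsilon$ of the infimum in (8).

*Truncating the cascades.* Define
$$e(r)=\sum_{j=1}^{k+1}\mathbb E_{\nu_j}\sum_{s\in\omega,\ s\ge r}\theta^{s-r}.$$
This sequence is summable. For each $\delta>0$, its minimum over $\delta T\le r\le2\delta T$ is therefore $o(1/T)$. Letting $\delta$ decrease slowly, we obtain integers $r=r(T)$ with
$$r\to\infty,\qquad r=o(T),\qquad e(r)=o(1/T).$$
A *window of type $j$* consists of $r$ time steps carrying $\omega\cap[0,r)$, for an independent sample $\omega\sim\nu_j$. It ends at level $M_j=j-1-|\omega\cap[0,r)|$.

*The timing model.* Begin with a window of type $k+1$. From the resulting level, run the chain of Lemma 3 with $\ell_0=T-k-(k+1)r$, the variables $M_j$, and parameters $\tilde a_j=\alpha_j(\nu_j)+\varepsilon$. Each chain step takes one time step. A jump from level $j$ carries $w_j$ and is followed by a window of type $j$, during which the chain pauses. All the disturbances then occur within the horizon.

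Let $\tilde\sigma_j$ be the numbers defined by Lemma 3. As $T\to\infty$, the law of $M_j$ tends to that of $M$ under $\nu_j$. The $\alpha_j(\nu)$ are uniformly bounded, so induction in (7) gives $\lim_{\varepsilon\to0}\lim_{T\to\infty}\tilde\sigma_j=\rho_j$.

Write $y_t=y_t'+y_t''$. The first term collects the disturbances in the window containing $t$, and is zero outside the windows. The second collects the jumps at times at least $t$, together with their windows.

*Bounding $y'$.* At relative time $t<r$ within a window, silence gives
$$\mathbb E_ty_t'=-\mathbb E_t\sum_{s\ge r}G_{s-t}d_s(\omega).$$
The inner sum has norm at most $C\theta^{r-t}\sum_{s\in\omega,\,s\ge r}\theta^{s-r}$, and this last sum is at most $1/(1-\theta)$. There are at most $k+1$ windows. Hence
$$\mathbb E\sum_{t\ge0}\|\mathbb E_ty_t'\|^2\le Ce(r)=o(1/T).$$

*Bounding $y''$.* At a chain step at level $j$, let $f_t\in\mathbb R^k$ be the jump probability times the $j$th coordinate vector. Put $f_t=0$ at all other times. Let $\Theta_s$ be the matrix whose $j$th column is
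$$G_sw_j+\mathbb E_{\nu_j}\sum_{i=0}^{r-1}G_{s+1+i}d_i(\omega).$$
Then $\mathbb E_ty_t''=\mathbb E_t\sum_s\Theta_sf_{t+s}$, and $\|\Theta_s\|\le C\theta^s$ uniformly in $T$. By (6), the $j$th column of $\Theta(1)$ tends to $g_j-\mathbb E_{\nu_j}g_M$. Its norm is thus at most $\tilde a_j$ for large $T$.

The sequence $f$ is a sum of ramps whose peaks occur at the jumps. Since $\tilde a_j\ge\varepsilon$, Jensen's inequality and Lemmas 2 and 3 give, for fixed $\varepsilon$,
$$\Big(\mathbb E\sum_{t\ge0}\|\mathbb E_ty_t''\|^2\Big)^{1/2}\le\left(\frac{\mathbb E\tilde\sigma_{M_{k+1}}^2}{\ell_0+1}\right)^{1/2}+O\Big(\frac{\sqrt{\log T}}T\Big).$$
Combine the two bounds in (2) by Minkowski's inequality, and use $\ell_0/T\to1$. Letting $\varepsilon\to0$ proves the claim. ∎

### C. Real zeros

Complex zeros can affect growing lists, as Theorem 4 shows. They cannot on their own affect a fixed list, because a silent law must have nonnegative weights.

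**Corollary 2.** *Under Assumption 1, fix a list.*

1. *If $G(z)w_j\ne0$ for every $j$ and every real $z\in[0,1)$, then $T\Gamma_T\to\sigma_k^2$. When $\operatorname{rank}B\ge2$, this condition holds for Lebesgue-almost every list.*
2. *If $k=1$, then $T\Gamma_T\to0$ when $G(z)w_1$ vanishes somewhere on $[0,1)$, and $T\Gamma_T\to4\|G(1)w_1\|^2$ otherwise.*

*Proof.* Suppose that a silent law gives positive probability to a nonempty cascade. Let $j$ be the smallest index for which $w_j$ occurs with positive probability. Condition on a history of positive probability that ends on reaching level $j$ and after which $w_j$ can occur. Let $f_t$ be the conditional probability that it occurs after $t$ further empty steps. Then $f$ is nonnegative, summable and nonzero. No later disturbance occurs, so silence gives
$$\sum_{s\ge0}G_sw_jf_{t+s}=0\qquad(t\ge0).\tag{11}$$

If $f$ has finite support, taking $t$ to be its last nonzero index gives $G(0)w_j=0$. Otherwise, combine shifts of (11) using the coefficients of $\chi$. Every entry $q(z)$ of the polynomial vector $\chi(z)G(z)w_j$ then satisfies $\sum_sq_sf_{t+s}=0$ for $t\ge0$. Some entry is nonzero, by controllability and $P\succ0$. For each nonzero entry,
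$$x^{\deg q}q(1/x)\sum_tf_tx^t$$
is a polynomial. Hence $\sum_tf_tx^t$ is rational and has a finite radius of convergence $x_*$.

Pringsheim's theorem states that a power series with nonnegative coefficients is singular at its radius of convergence [16, Thm. IV.6]. Thus $x_*$ is a pole, and summability forces $x_*>1$. Every entry $q$ must vanish at $1/x_*$. Since $\chi$ has no zero in the closed unit disc, $G(1/x_*)w_j=0$.

Under the condition in part 1, every silent law is therefore concentrated on the empty cascade. Recursion (7) reduces to (1), and $c=\sigma_k^2$. The excluded vectors form the set
$$\bigcup_{z\in[0,1)}P^{-1}(I-zF^\top)\ker B^\top.$$
This is a smooth image of a set of dimension $n-\operatorname{rank}B+1$, so it is null when $\operatorname{rank}B\ge2$.

For part 2, suppose that $G(z_0)w_1=0$ with $z_0\in[0,1)$. The geometric law $f_t=(1-z_0)z_0^t$ is silent and ends at level $0$, so $c=0$. The other case follows from part 1 and $\sigma_1=2a_1$. ∎

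## V. Examples

We apply the results to the planar double integrator of [1], with terminal cost $P$. It separates into two axes, each of the form
$$A=\begin{bmatrix}1&\Delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\Delta\end{bmatrix},\qquad Q=\begin{bmatrix}q_1&0\\0&q_2\end{bmatrix},$$
with $\Delta,q_1,q_2,R>0$. On one axis, the map $w\mapsto\chi(z)G(z)w$ is injective by controllability. It is therefore a bijection onto the real polynomials of degree at most one.

**Position disturbances.** Let $e=(1,0)^\top$. From $P=Q+F^\top PA$, $Ae=e$ and $B^\top Qe=0$, we obtain $G_1e=G_0e$. Consequently
$$\chi(z)G(z)e=G_0e\,\big(1-(\operatorname{tr}F-1)z\big),\qquad G_0e\ne0.$$
Stability gives $\operatorname{tr}F<2$. With $\zeta=2-z-1/z$, the LQR return-difference identity reads
$$H\chi(z)\chi(1/z)=R\zeta^2+q_2\Delta^2\zeta+q_1\Delta^4.$$
Comparing coefficients of $z$ gives $H(1+\det F)\operatorname{tr}F=4R+q_2\Delta^2$, so $\operatorname{tr}F>0$. Hence $G(z)e$ has no zero in the closed unit disc. Assumption 2 therefore holds for the position disturbances used in [1], although they lie outside $\operatorname{range}B$.

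**A disturbance with a real zero.** Let $w$ be a position disturbance on the first axis. By the bijection above, there is a nonzero $w'$ on the second axis with $G(1/2)w'=0$. Put $a=\|G(1)w\|$ and $a'=\|G(1)w'\|$, both positive.

Under a silent law, the time of $w$ satisfies (11) on the first axis, so $w$ never occurs. A silent cascade starting with $w'$ can include it with any probability $s\in[0,1]$. When $w$ precedes $w'$, recursion (7) becomes
$$\rho_2=\min_{0\le s\le1}\Big\{\sqrt{a^2+s^2a'^2}+\sqrt{a^2+(2-s)^2a'^2}\Big\}=2\sqrt{a^2+a'^2}.$$
In the opposite order, $\rho_2\ge\rho_1=2a$, and the initial cascade can remove $w'$. Theorem 5 gives the following limits.

| List in chronological order | $\lim T\Gamma_T$ |
|---|---|
| $w$ | $4a^2$ |
| $w'$ | $0$ |
| $w'$, then $w$ | $4a^2$ |
| $w$, then $w'$ | $4(a^2+a'^2)$ |
| $w$, then $\pm w$ | $(1+\sqrt5)^2a^2$ |

At order $1/T$, the disturbance $w'$ offers no guaranteed saving by itself, but it increases the saving when it follows $w$.

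## VI. Conclusion

We determined the leading-order value of knowing a list of disturbances when an adversary chooses their times. With the Riccati terminal cost and a minimum-phase condition, an explicit policy saves $(1-o(1))\sigma_k^2/T$ on every schedule when $k=o(T)$, and the model (5) shows that this is asymptotically optimal. For magnitudes bounded above and away from zero, the guaranteed saving changes from vanishing to unbounded at $k\asymp\sqrt T$. Without the minimum-phase condition, silent cascades determine the limit for every fixed list. We have not determined the best error exponent in Theorem 1, or the saving for general growing lists outside the minimum-phase class.
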